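\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dens}{dens}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Rumor source obfuscation with public identifiers: \\ a cube-root law for multiple observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the infinite $d$-regular tree, $d\ge3$, adaptive diffusion hides the source of one message perfectly, but R\'acz and Richey showed that three messages reveal it with constant probability. Can the protocol be repaired without keeping any secret from one message to the next? We give the nodes i.i.d.\ identifiers and let the virtual source steer by those that the message has reached or can reach next. The adversary knows all identifiers but has no prior information on the location of the source. With $N_t$ nodes infected at time $t$, we show that (1) a simple rule keeps the detection probability below $N_t^{-1/3+o(1)}$ at all times, however many messages are observed, and (2) no rule has a better exponent at all large times, even against two observations. If the observation time is known in advance, the optimal exponent is $1/2$. The proof of (2) shows that virtual sources cannot keep merging without long pauses.
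\end{abstract}

\section{Introduction}\label{sec:intro}

A message starts at an unknown node $v^*$ of a network, and an adversary who later sees the set of infected nodes tries to recover $v^*$. We study this problem on the infinite $d$-regular tree $\T_d$, with $d\ge3$. Under susceptible-infected spreading the adversary succeeds with constant probability~\cite{SZ}. Under the \emph{adaptive diffusion} of Fanti et al.~\cite{Fanti15,Fanti17}, the infected set is a ball around a moving \emph{virtual source}, and the success probability of the maximum likelihood estimator (MLE) can be brought down to $(1+o(1))/N_t$, where $N_t$ is the number of nodes infected at time $t$.

\textbf{Multiple observations.}
R\'acz and Richey~\cite{RR} showed that this guarantee collapses when a source sends several messages. For every adaptive diffusion, two independent snapshots give a detection probability of order at least $1/t\asymp1/\log N_t$, and three give a constant. The reason is that each virtual source sets off in a fresh, uniformly random direction, so three of them triangulate $v^*$. They asked whether other protocols can withstand multiple snapshots, and whether correlation between the snapshots can help.

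\textbf{Obfuscation without secrets.}
One remedy is to reuse the same secret random choices for every message. In a model with spy nodes, Dandelion++~\cite{Dandelion} reuses pseudorandom forwarding decisions for a similar reason. However, an adversary may be able to learn persistent behavior, for instance by sending messages of its own. We therefore ask what is possible if \emph{everything that persists between messages is public}. Nodes in a network have identifiers, and these suffice to break the symmetry that is exploited in~\cite{RR}. A source that steers by public identifiers has a predictable route, so it is hidden only if the routes of many other sources merge with its own. How quickly can routes be made to merge?

\textbf{Our results.}
We determine the optimal exponent for i.i.d.\ identifiers. At the speed of adaptive diffusion, a detection probability of $N_t^{-1/3+o(1)}$ can be guaranteed at all times against any number of snapshots, and the exponent cannot be improved even against two. For a single time fixed in advance, the answer is $N_t^{-1/2+o(1)}$. To our knowledge this question has not been studied before.

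\subsection{Public identifiers and guided diffusion}\label{sec:model}

Write $q:=d-1$, let $\delta$ be the graph distance, and let $B_r(v)$ be the closed ball of radius $r$ around $v$. Its size $b_r$ satisfies $q^r\le b_r\le3q^r$. Every vertex $u$ has an \emph{identifier} $\xi_u$. The identifiers are i.i.d.\ uniform on $[0,1]$ and are the same for all messages. Each message also has its own independent uniform random variable $U$, which is hidden from the adversary. A measurable rule is \emph{equivariant} if it commutes with the automorphisms of $\T_d$, which carry the identifiers along.

We count time in \emph{rounds}, with round $s$ corresponding to time $t=2s$. A \emph{guided diffusion} is given by the path $X_0=v^*,X_1,X_2,\ldots$ of its virtual source, where
\begin{equation}\label{eq:rule}
X_{s+1}\in B_1(X_s)\ \text{ is an equivariant function of }\ U,\quad X_0,\ldots,X_s,\quad(\xi_u)_{u\in B_{s+1}(X_s)}.
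\end{equation}
The infected sets are
\[
V_{2s}:=B_s(X_s),\qquad V_{2s+1}:=B_s(X_s)\cup B_s(X_{s+1}).
\]
Thus the rule reads only the identifiers of infected nodes and of their neighbors, and $N_t=b_{t/2}\asymp q^{t/2}$ for even $t$. As in~\cite{Fanti17}, coordination within the infected set takes no time. Every adaptive diffusion is a guided diffusion, in which the identifiers serve only to enumerate neighbors.

The adversary knows the protocol, the observation times, and all identifiers. It has no prior information on the location of $v^*$. Formally, an \emph{estimator} is a possibly randomized equivariant function of the snapshots and the identifiers. The MLE, which is the benchmark in~\cite{Fanti15,Fanti17,RR}, is optimal in this class (see~\eqref{eq:mle}). Probabilities include the randomness of the identifiers. We write $P_2(t)$ for the best probability of detecting $v^*$ from the snapshots of two messages at time $t$.

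\subsection{Results: obfuscation at all times}\label{sec:results}

\begin{theorem}[Cube-root law]\label{thm:main}
Let $d\ge3$.
\begin{enumerate}[(a)]
\item There are a guided diffusion on $\T_d$ and a constant $C=C(d)$ such that the following holds for all even $t\ge2$. Every estimator $\widehat v$ that uses any number of snapshots, of any number of messages from $v^*$, all taken at times at least $t$, satisfies
\[
\p(\widehat v=v^*)\le C\,t\,N_t^{-1/3}.
\]
\item For every guided diffusion on $\T_d$ and every $\eps>0$, there are infinitely many even $t$ with
\[
P_2(t)\ge N_t^{-1/3-\eps}.
\]
\end{enumerate}
\end{theorem}

The optimal exponent thus drops from $1$ to $1/3$ at the second observation, and further observations leave it unchanged. Part~(a) answers both questions of~\cite{RR} above in the affirmative. Averaged over the identifiers, each message in part~(a) follows the ordinary adaptive diffusion whose virtual source always moves. The gain comes entirely from the correlation that the identifiers create between messages.

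The protocol walks to the smallest identifier that it can see ahead, and repeats this at doubling distances. After each such walk the routes are so sparse that they take a long time to meet again. One might hope to avoid these pauses by looking further ahead. This helps, but only up to a point. Call a protocol \emph{far-sighted} if the radii $s+1$ in~\eqref{eq:rule} are replaced by an arbitrary fixed sequence of finite radii.

\begin{theorem}[Far-sighted protocols]\label{thm:far}
Let $d\ge3$.
\begin{enumerate}[(a)]
\item There is a far-sighted protocol for which Theorem~\ref{thm:main}(a) holds with the bound $N_t^{-1/2+o(1)}$.
\item For every far-sighted protocol and every $\eps>0$, there are infinitely many even $t$ with $P_2(t)\ge N_t^{-1/2-\eps}$.
\end{enumerate}
\end{theorem}

\subsection{Results: known deadlines and local spreading}\label{sec:deadline}

We return to guided diffusions, and suppose now that the protocol is designed for one time $t_0$. Following~\cite{RR}, we measure local spreading by $R_t:=\max\{r:B_r(v^*)\subseteq V_t\}$.

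\begin{theorem}[Square-root law]\label{thm:deadline}
For every $d\ge3$ there are constants $c,C>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For every even $t_0\ge2$ and every $\gamma\in(0,1/2]$, there is a guided diffusion with $R_{t_0}\ge(1-\gamma)t_0/2$ for which every estimator using any number of snapshots at times at least $t_0$ satisfies
\[
\p(\widehat v=v^*)\le C\,t_0\,N_{t_0}^{-\gamma}.
\]
\item For every guided diffusion and every even $t\ge2$, we have $P_2(t)\ge c\,t^{-10}N_t^{-1/2}$.
\end{enumerate}
\end{theorem}

Against a single snapshot, the optimal speed of local spreading for adaptive diffusions with obfuscation exponent $\gamma\in(0,1)$ is $(1-\gamma)/2$~\cite[Theorem~3]{RR}. At a known deadline, the half $\gamma\le1/2$ of this tradeoff therefore survives any number of snapshots, while the other half does not survive two.

The detection results extend to infected sets of any shape, if size is measured by the diameter.

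\begin{corollary}\label{cor:shape}
Suppose that a protocol on $\T_d$ infects one neighbor of the infected set at a time, forever. Suppose that each choice is an equivariant function of $U$, the history, and the identifiers of the infected nodes and their neighbors. Let the adversary see two messages, each at the first moment when its infected set has diameter $t$. Then Theorems~\ref{thm:main}(b) and~\ref{thm:deadline}(b) hold with $N_t$ replaced by $(d-1)^{t/2}$.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:landmarks} constructs the protocols and proves part~(a) of the three theorems. Section~\ref{sec:given} proves Theorem~\ref{thm:deadline}(b). The main work is in Section~\ref{sec:often}, which proves Theorems~\ref{thm:main}(b) and~\ref{thm:far}(b). Sections~\ref{sec:given} and~\ref{sec:often} also cover Corollary~\ref{cor:shape}. Section~\ref{sec:discussion} discusses limitations and open problems.

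\section{Source obfuscation by landmarks}\label{sec:landmarks}

Fix a vertex $o$. Any two vertices of $\T_d$ are swapped by an automorphism. Hence every nonnegative equivariant function $f(u,v)$ of i.i.d.\ vertex labels satisfies the \emph{mass transport principle} $\E\sum_vf(o,v)=\E\sum_vf(v,o)$ (see~\cite[Chapter~8]{LP}).

Suppose that the adversary observes a tuple $\sigma$ of vertices, with likelihood $\mathcal L_v(x):=\p(\sigma=x\mid\xi,v^*=v)$, and guesses $v$ with probability $\phi(x,v)$ on seeing $x$. Transporting the mass $\mathcal L_v(x)\phi(x,v)$ from $v$ to the first entry $x_1$ of $x$ gives
\begin{equation}\label{eq:mle}
\p(\widehat v=v^*)=\E\sum_{x:\,x_1=o}\sum_v\mathcal L_v(x)\phi(x,v)\le\E\sum_{x:\,x_1=o}\max_v\mathcal L_v(x),
\end{equation}
with equality for the MLE. In particular, the detection probability is at most the expected number of possible values of $\sigma$ that begin with $o$.

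To make this number small we send routes to the smallest identifier nearby, a familiar device in distributed algorithms (see, e.g., \cite{LS,Cohen}). A \emph{fan} of depth $L\ge1$ consists of the $q^L$ vertices at distance $L$ from some vertex $y$ whose paths to $y$ avoid a specified neighbor of $y$. A vertex is an \emph{$L$-landmark} if it has the smallest identifier in some fan of depth $L$. Since $o$ lies in at most $dq^L$ fans, taking $x=q^{-L}L\log q$ gives
\begin{equation}\label{eq:landmark}
\lambda_L:=\p(o\text{ is an $L$-landmark})\le x+dq^L\int_x^1(1-z)^{q^L-1}\,dz\le(L\log q+d)\,q^{-L}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:far}(a)]
Take integers $1=L_0\le L_1\le\cdots$ and put $s_j:=\sum_{i<j}L_i$. Stage $j$ begins in round $s_j$ at a vertex $z_j$, with $z_0=v^*$. Among the vertices that the virtual source can reach in exactly $L_j$ further steps without ever backtracking, let $z_{j+1}$ have the smallest identifier. The virtual source walks to $z_{j+1}$, one step per round. Thus $z_{j+1}$ is an $L_j$-landmark. The variable $U$ is not used, so all messages from $v^*$ take the same route.

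Let $s=t/2=s_j+i$, with $j\ge1$ and $0\le i<L_j$. Given the identifiers, each of the pairs $(z_j,X_{s_j-1})$ and $(z_{j+1},X_s)$ determines all snapshots at times at least $t$. Applying~\eqref{eq:mle} to each pair, and then~\eqref{eq:landmark}, we obtain
\[
\p(\widehat v=v^*)\le\min\{d\lambda_{L_{j-1}},\ b_{L_j-i}\lambda_{L_j}\}\le C\,L_j\,q^{-\max\{L_{j-1},\,i\}}.
\]
Take $L_j=2^j$. Then $L_j=s_j+1$, so the protocol obeys~\eqref{eq:rule}. Moreover, $s=2L_{j-1}-1+i\le3\max\{L_{j-1},i\}$, which proves Theorem~\ref{thm:main}(a).

Now take $L_j=(j+1)!$. Then $L_j\le s(s+1)$ and $s_j=(1+o(1))L_{j-1}$. Hence $s\le(2+o(1))\max\{L_{j-1},i\}$, which proves Theorem~\ref{thm:far}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadline}(a)]
Let $s=t_0/2$ and $L=\lfloor\gamma s\rfloor$. The virtual source waits at $v^*$ until round $s-L\ge L$. It then walks to the smallest identifier at distance $L$ and stays there. We have $R_{t_0}=s-L$. If $L\ge1$, the detection probability is at most $\lambda_L$ by~\eqref{eq:mle}. If $L=0$, the claimed bound is trivial for $C\ge3q$.
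\end{proof}

The doubling rule has a version for every finite connected graph, say with $n$ vertices. In stage $j$, walk to the smallest identifier in $B_{2^j}(z_j)$ along a shortest path, breaking ties by identifiers, and wait there until the stage ends. Let $\beta$ be the minimum size of a ball of radius $\lceil t/8\rceil$. The snapshots from time $t\ge2$ on are determined by a vertex $z_j$ with $2^{j-1}\ge\lceil t/8\rceil$. For every $x\in[0,1]$, the expected number of possible values of $z_j$ is at most $nx+n(1-x)^\beta$. So if the source is uniformly random, any guess based on these snapshots and the identifiers is correct with probability at most $(1+\log\beta)/\beta$.

\section{Source detection at a given time}\label{sec:given}

For the detection results we let every vertex $v$ send a message, with its own variable $U_v$, and we write $X_s(v)$ for its virtual source. The labels $\omega_u:=(\xi_u,U_u)$ are i.i.d. The \emph{density} of an equivariant set $H=H(\omega)$ of vertices is $\dens(H):=\p(o\in H)$. We use only that the adversary sees $X_s(v^*)$, together with the following properties.
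\begin{itemize}
\item[(P1)] We have $X_0(v)=v$ and $\delta(X_s(v),X_{s+1}(v))\le1$. Also, $X_s(v)$ is an equivariant function of $U_v$ and of the identifiers in a ball around $v$ whose radius depends only on $s$.
\item[(P2)] The event $\{X_s(v)=y\}$ is determined by the labels in $B_{s+1}(y)$.
\end{itemize}
Far-sighted protocols satisfy (P1). Guided diffusions also satisfy (P2), since the balls $B_{i+1}(X_i)$ increase with $i$.

For a protocol as in Corollary~\ref{cor:shape}, let $X_s$ be the center of the infected set when its diameter first equals $2s$. This set lies in $B_s(X_s)$, which gives (P2). It also lies in $B_{s+1}(X_{s+1})$, and it contains a vertex at distance $s+\delta(X_s,X_{s+1})$ from $X_{s+1}$. Hence $\delta(X_s,X_{s+1})\le1$, and (P1) holds as well. The corollary therefore needs no separate proof.

\subsection{From two observations to sparse sets}

We first show that fresh randomness is of little use: to withstand two snapshots, the routes must pass through a sparse set. The estimator below starts from the observation in~\cite{RR} that one should search along the path between the two virtual sources.

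\begin{lemma}\label{lem:sparse}
Assume (P1). For all $s\ge1$ and $\eta>0$ there is an equivariant set $H$ with
\[
\dens(H)\le6s^2\eta^{-2}P_2(2s)\qquad\text{and}\qquad\p(X_i(o)\in H\text{ for some }i\le s)\ge1-2\eta.
\]
\end{lemma}

\begin{proof}
Let $\pi(v,y)$ be the conditional probability, given $\xi$, that the route of $v$ visits $y$ by round $s$. Put $\tau(y):=\sum_v\pi(v,y)\ge1$. By mass transport, $\E\tau(o)\le s+1$. Let
\[
\Lambda:=\frac{\eta^2}{(2s+1)P_2(2s)},\qquad H:=\{y:\tau(y)\ge\Lambda\}.
\]
Markov's inequality gives the bound on $\dens(H)$.

Consider the estimator that picks a uniform vertex $y$ on the path between the two observed virtual sources, and then guesses $v$ with probability $\pi(v,y)/\tau(y)$. Let $Y$ be the vertex of this path closest to $v^*$. Both routes visit $Y$, and the estimator picks it with probability at least $1/(2s+1)$.

We claim that $\p(\pi(v^*,Y)<\eta)\le\eta$. Condition on $\xi$ and on the first route. Let $y'$ be the first vertex with $\pi(v^*,y')<\eta$, if there is one, on the path from $v^*$ to the first virtual source. If $\pi(v^*,Y)<\eta$, then the second route visits $y'$, which has probability less than $\eta$. This proves the claim. It follows that
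\[
P_2(2s)\ge\frac{\eta}{(2s+1)\Lambda}\Big(\p(\text{the first route avoids $H$ up to round $s$})-\eta\Big).
\]
Substituting the value of $\Lambda$ completes the proof.
\end{proof}

\subsection{Crowds are small}

Let $Z_s(y):=\#\{v:X_s(v)=y\}$ be the size of the crowd at $y$ in round $s$. By mass transport, $\E Z_s(y)=1$. For $\theta\in(0,1]$, consider the condition
\begin{equation}\label{eq:crowd}
\E\big[Z_i(o)\mathbf 1\{Z_i(o)>s^7q^{\theta s}\}\big]\le q^{-s}\qquad\text{for all large $s$ and all $i\le s$}.
\end{equation}
It holds with $\theta=1$ under (P1), because $Z_i\le b_i$. By mass transport, \eqref{eq:crowd} implies that for large $s$, every equivariant set $H$ satisfies
\begin{equation}\label{eq:hit}
\p(X_i(o)\in H\text{ for some }i\le s)\le\sum_{i\le s}\E\big[Z_i(o)\mathbf 1\{o\in H\}\big]\le(s+1)\big(s^7q^{\theta s}\dens(H)+q^{-s}\big).
\end{equation}

\begin{lemma}\label{lem:crowd}
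Under (P1) and (P2), condition~\eqref{eq:crowd} holds with $\theta=1/2$, for all $s$ larger than a constant depending only on $d$.
\end{lemma}

\begin{proof}
Put $Q_i(u):=\sum_{y\in B_{i+1}(u)}Z_i(y)$. This counts the sources whose position in round $i$ could have been influenced by $\omega_u$. We show by induction that it is never much larger than its mean. Let $M:=s^3$, let $j$ be the least integer with $q^j\ge2M^2$, and define
\[
K_i:=6q^{i+j+1},\qquad\beta_i:=\p(Q_i(o)>K_i).
\]
For $i<j$ we have $Q_i\le b_{2i+1}\le K_i$, so $\beta_i=0$. For $j\le i\le s$, put $h:=i-j$ and note that
\[
Q_i(o)\le F:=\sum_{y\in B_{i+j+1}(o)}Z_h(y).
\]
Let $W$ be the sum of $Z_h(y_1)\cdots Z_h(y_M)$ over all $M$-tuples in $B_{i+j+1}(o)$ for which the balls $B_{h+1}(y_1),\ldots,B_{h+1}(y_M)$ are disjoint. By (P2), the factors of each term are independent. Hence $\E W\le b_{i+j+1}^M\le(K_i/2)^M$.

Suppose that $F>K_i$ and that $Q_h\le K_h$ throughout $B_{2i+2}(o)$, which contains all the balls in question. If two balls in a tree meet, then one of them contains the vertex of the other that is closest to $o$. So the sum of $Z_h(y)Z_h(y')$ over ordered pairs whose balls meet is at most $2K_hF$. Since $K_i\ge2M^2K_h$, we obtain
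\[
W\ge F^M-\binom M2\,2K_hF^{M-1}\ge\frac{F^M}2\ge\frac{K_i^M}2.
\]
By Markov's inequality and a union bound, $\beta_i\le2^{1-M}+3q^{2s+2}\beta_{i-j}$. Therefore
\[
\beta_i\le2^{1-s^3}(4q^{2s+2})^s\qquad\text{for all }i\le s.
\]

A route that is at $o$ in round $i$ was within distance $\lfloor i/2\rfloor$ of $o$ in round $\lceil i/2\rceil$. Thus $Z_i(o)\le Q_{\lceil i/2\rceil}(o)$. The lemma follows, since $K_{\lceil i/2\rceil}\le12q^3s^6q^{s/2}$ and $Z_i(o)\le3q^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadline}(b)]
Let $s=t/2$ be large. Apply~\eqref{eq:hit} with $\theta=1/2$ to the set given by Lemma~\ref{lem:sparse} with $\eta=1/4$. This gives
\[
\tfrac12\le(s+1)\big(96s^9q^{s/2}P_2(t)+q^{-s}\big),
\]
and hence the claim. For bounded $t$, a uniform guess in $B_s(X_s)$ suffices.
\end{proof}

\section{Source detection at infinitely many times}\label{sec:often}

Theorems~\ref{thm:main}(b) and~\ref{thm:far}(b) are the cases $\theta=1/2$ and $\theta=1$ of the following result.

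\begin{proposition}\label{prop:pause}
Assume (P1) and~\eqref{eq:crowd}. If $\gamma>\theta/(1+\theta)$, then $P_2(2s)>q^{-\gamma s}$ for infinitely many $s$.
\end{proposition}

We first describe the idea. Crowds in round $s$ have size at most about $q^{\theta s}$. If they were placed independently, a ball of radius $\theta s$ would also hold only about $q^{\theta s}$ routes. Crowds could then not exceed this size before round $(1+\theta)s$, which explains the exponent $\theta/(1+\theta)$.

The difficulty is that a protocol can arrange its crowds in clusters. We show that an unusually dense cluster nearly determines where its routes merge, so this place can be predicted without any newly read identifiers. If routes keep merging unusually quickly, the prediction can be repeated. Eventually it depends only on labels that the routes have left behind, and these are independent for crowds arriving from different directions.

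\subsection{Junctions are rare}

For a directed edge $e=(e^-,e^+)$, let $T_e$ be the component of $e^-$ after the edge is removed. An edge $f$ is \emph{$j$ steps behind} $e$ if $f^-\in T_e$, $\delta(f^-,e^-)=j$, and $f$ points toward $e^+$. There are $q^j$ such edges, and their trees $T_f$ are disjoint subsets of $T_e$. For a function $m$ on directed edges, let $\Sigma_jm(e)$ be the sum of $m$ over these $q^j$ edges.

Call $m$ \emph{local} if it is nonnegative, bounded, equivariant, and $m(e)$ depends only on the labels within some fixed distance of $e$. The next lemma does not depend on that distance.

\begin{lemma}\label{lem:junction}
For every $\eps>0$ there are integers $k,\ell_0$, depending only on $\eps$ and $d$, with the following property. Let $\ell\ge\ell_0$ and $j,r\ge0$ be integers with $j+r<\ell$. Let $m$ be local with mean at most $D>0$, and let $F\ge Dq^{(1+\eps)\ell}$. Call an edge $g$ \emph{heavy} if $\Sigma_jm(g)\ge F$. Call $e$ a \emph{junction} if there are $k$ heavy edges $g$, each at most $r$ steps behind $e$, whose trees $T_g$ are disjoint. Then
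\[
\p(e\text{ is a junction})\le\ell^{k+2}q^rD/F.
\]
\end{lemma}

The proof runs the local rule on a random regular graph, a standard way to transfer bounds between graphs and trees (see~\cite[Section~4]{Lyons}). Step~2 borrows the idea of closure from Shelah and Spencer~\cite{SS}, and its charging argument is in the spirit of bounds on weak coloring numbers~\cite{GKRSS}.

\begin{proof}
Choose $k$ with $(k-2)(1+\eps)>k$ and put $\rho:=2d(\ell+1)^kD/F$. Since $D/F\le q^{-(1+\eps)\ell}$, for large $\ell_0$ we have
\begin{equation}\label{eq:first}
k\ell\rho<1/10\qquad\text{and}\qquad(\ee/\rho)^2\big(12\ee k\ell^2q^\ell\rho\big)^k<1.
\end{equation}
Keep all these parameters fixed, let $n\to\infty$ through even integers, and put $\nu:=\lceil\rho n\rceil$.

\emph{Step 1: a sparse graph.}
Call a $d$-regular graph on $n$ vertices \emph{sparse} if it has the following property. Whenever $Y,Y'$ are sets of $\nu$ vertices, and $\Gamma$ is a union of non-backtracking walks of length at most $\ell$, with $k$ walks starting from each vertex of $Y$, we have
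\begin{equation}\label{eq:excess}
|E(\Gamma)|-|V(\Gamma)\setminus(Y\cup Y')|<k\nu.
\end{equation}
We claim that the configuration model is sparse with high probability. Fix $Y$ and $Y'$, and specify each walk by its sequence of choices of half-edges, in at most $3q^\ell$ ways. Expose the edges along the walks one at a time. At most $k\ell\nu$ edges are exposed. The left side of~\eqref{eq:excess} counts those that end in $Y\cup Y'$ or at a vertex already visited. Each edge does so with conditional probability at most $4k\ell\nu/n$. So the probability that the graph is not sparse is at most
\[
\binom n\nu^2(3q^\ell)^{k\nu}\binom{k\ell\nu}{k\nu}\Big(\frac{4k\ell\nu}n\Big)^{k\nu}\le\bigg[\Big(\frac{\ee n}\nu\Big)^2\Big(\frac{12\ee k\ell^2q^\ell\nu}n\Big)^k\bigg]^\nu,
\]
which tends to zero by~\eqref{eq:first}.

The girth of the configuration model exceeds any given constant with probability bounded away from zero, since its short cycle counts are asymptotically independent Poisson variables~\cite{Bollobas}. We may thus fix a sparse graph whose girth exceeds $2\ell+1$, and is so large that $m$ and the junctions can be computed from i.i.d.\ labels exactly as on $\T_d$.

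Give each vertex $x$ the \emph{weight} $\sum_{f:f^-=x}m(f)$. Let $p$ be the probability to be bounded; we may assume that $p>0$. The total weight and the number of junctions both have variance $O(n)$. For large $n$ we can therefore fix labels for which the total weight is at most $2dDn$ and there are at least $pdn/2$ junctions.

\emph{Step 2: a small set that separates all clusters.}
Given a vertex set $S$, say that $y\notin S$ \emph{sees} $x$ if $\delta(x,y)\le\ell$ and the shortest path between them contains no vertex of $S$, except possibly $x$. Start from $S=\emptyset$ and apply the following rules until neither is available, always giving priority to (A).
\begin{itemize}
\item[(A)] If some $y\notin S$ sees $k$ vertices of $S$, add the paths from $y$ to $k$ of them to $S$.
\item[(B)] If some $y\notin S$ sees vertices outside $S$ of total weight at least $F$, add $y$ to $S$.
\end{itemize}
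When (B) is applied, \emph{charge} every $x\notin S$ that $y$ sees. At that moment (A) is unavailable, so $x$ sees fewer than $k$ vertices of $S$. The ball $B_\ell(x)$ is a regular tree. Hence the number of vertices outside $S$ that $x$ sees is determined by its distances to the vertices of $S$ that it sees, and so takes one of at most $(\ell+1)^k$ values. This number never increases, and it strictly decreases when $x$ is charged, because $x$ sees $y$. Thus each vertex is charged at most $(\ell+1)^k$ times, and (B) is applied at most $(\ell+1)^k\,2dDn/F\le\nu$ times.

Each application of (A) adds a tree with exactly $k$ vertices in the previous set $S$, and none of its edges was used before. If this tree has $z$ edges, then it has $z-k$ new vertices apart from its root. Suppose that (A) is applied $\nu$ times. Let $\Gamma$ be the union of the first $\nu$ trees, let $Y$ be the set of their roots, and let $Y'$ contain the vertices added by (B). Then~\eqref{eq:excess} fails. So (A) is applied fewer than $\nu$ times, and the final set satisfies $|S|\le(k\ell+1)\nu$.

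\emph{Step 3: every junction is close to $S$.}
Suppose that $e$ is a junction and that $B_{r+1}(e^+)$ avoids $S$. We work inside the tree $B_\ell(e^+)$. Since $e^+$ sees fewer than $k$ vertices of $S$, one of the $k$ disjoint trees $T_g$ contains none of them. The path from $e^+$ to $g^-$ avoids $S$. Hence all of $T_g\cap B_\ell(e^+)$ lies outside $S$ and is seen by $e^+$. This set has weight at least $F$, because $g$ is heavy and $j+r+1\le\ell$. So (B) is available, a contradiction.

It follows that $pdn/2\le d\,b_{r+1}(k\ell+1)\nu$. Letting $n\to\infty$ gives $p\le6q^{r+1}(k\ell+1)\rho$, which proves the lemma for large $\ell_0$.
\end{proof}

\subsection{Routes cannot keep merging}

\begin{proof}[Proof of Proposition~\ref{prop:pause}]
Suppose that $P_2(2s)\le q^{-\gamma s}$ for all large $s$. Choose $\eps>0$ with $(1+3\eps)\theta/(1+\theta)\le\gamma-3\eps$, and take $k$ from Lemma~\ref{lem:junction}. For all large $s$, Lemma~\ref{lem:sparse} with $\eta=q^{-\eps s}$ gives a set $H_s$ with
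\begin{equation}\label{eq:Hs}
\dens(H_s)\le q^{-(1+3\eps)\theta s/(1+\theta)},\qquad\p(X_i(o)\in H_s\text{ for some }i\le s)\ge1-2q^{-\eps s}.
\end{equation}

A \emph{forecast} for round $s$ consists of an equivariant set $\cA$ of sources, an integer $0\le a\le2\sqrt s$, and a local function $m$, such that
\begin{equation}\label{eq:quality}
\dens(\cA)\ge q^{-s^{2/3}},\qquad\E\,m(e)\le q^{s^{2/3}},
\end{equation}
and, for every directed edge $e$,
\begin{equation}\label{eq:forecast}
\#\{v\in\cA:X_s(v)\in T_e,\ \delta(X_s(v),e^-)=a\}\le m(e).
\end{equation}
The forecast has \emph{reach} $\kappa$ if $m(e)$ is determined by the labels in $T_e\cup B_\kappa(e^-)$. By (P1), every round has a forecast of finite reach: take all sources, $a=0$, and $m(e)=Z_s(e^-)$.

We prove two claims for all large $s$.
\begin{enumerate}[(i)]
\item A forecast for round $s$ of reach $\kappa\ge1$ yields a forecast for a later round of reach $\kappa-1$.
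\item No forecast for round $s$ has reach $0$.
\end{enumerate}
Together they give a contradiction. All estimates below are uniform over forecasts, and in particular do not depend on $\kappa$. Fix a forecast $(\cA,a,m)$ for round $s$, and put
\[
\ell:=\lfloor\theta s\rfloor,\qquad r:=\lceil\sqrt s\,\rceil,\qquad K:=s^7q^{\theta s}=q^{\ell+o(s)},\qquad H:=H_{s+\ell}.
\]
By~\eqref{eq:Hs}, we have $\dens(H)\le q^{-(1+3\eps)\ell}$.

\emph{Step 1: many routes go from small crowds to $H$.}
Discard from $\cA$ the sources $v$ with $Z_s(X_s(v))>K$, those whose route visits $H$ by round $s$, and those whose route does not visit $H$ by round $s+\ell$. By~\eqref{eq:crowd}, \eqref{eq:hit}, and~\eqref{eq:Hs}, the discarded density is exponentially small in $s$. So at least half of the density of $\cA$ remains.

For each remaining $v$, let $y_0(v),\ldots,y_h(v)$ be the shortest path from $X_s(v)$ to the first vertex of $H$ on its route. The route visits all these vertices between rounds $s$ and $s+\ell$, and $1\le h\le\ell$. By the pigeonhole principle, we may pass to an equivariant subset $\cA_1$, of density $\alpha\ge q^{-s^{2/3}}/(2s)$, on which $h$ is constant. For $\cA_1$, the bound~\eqref{eq:forecast} holds with $m$ replaced by $\widetilde m:=\min\{m,q^aK\}$.

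Define
\[
c_i(y):=\#\{v\in\cA_1:y_i(v)=y\},\qquad c_i(x,y):=\#\{v\in\cA_1:y_{i-r}(v)=x,\ y_i(v)=y\},
\]
the latter for $i\ge r$. These satisfy
\begin{equation}\label{eq:counts}
c_i(y)\le b_iK,\qquad c_i(x,y)\le c_{i-r}(x).
\end{equation}
The function $c_h$ vanishes outside $H$. By mass transport, the sources in $\cA_1$ that violate
\begin{equation}\label{eq:large}
c_h(y_h(v))\ge\tfrac14\alpha\,q^{(1+3\eps)\ell}
\end{equation}
therefore have density at most $\alpha/4$.

\emph{Step 2: on the way, many large streams meet.}
Let $r\le i\le h$, and write $x=y_{i-r}(v)$ and $y=y_i(v)$. Call $v\in\cA_1$ \emph{exceptional at $i$} if either
\begin{itemize}
\item $c_i(x,y)<c_i(y)/(s^2b_r)$, or
\item $c_i(x,y)\le c_i(y)/s^2$ and at most $k$ vertices $x'$ satisfy $c_i(x',y)\ge c_i(x,y)$.
\end{itemize}
For given $y$, the first case involves at most $b_r$ vertices $x$, and the second at most $k$. Thus at most a fraction $(k+1)/s^2$ of the sources counted by $c_i(y)$ are exceptional at $i$. By mass transport, the sources that are exceptional at some $i$ have density at most $(k+1)\alpha/s\le\alpha/4$.

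Let $v\in\cA_1$ satisfy~\eqref{eq:large} and be nowhere exceptional. Such sources have density at least $\alpha/2$. Run through $i=h,h-r,h-2r,\ldots$, and stop as soon as $i<r$ or $c_{i-r}(y_{i-r}(v))\le c_i(y_i(v))/s^2$. At the stopping index,
\[
c_i(y_i(v))\ge s^{-2\ell/r}c_h(y_h(v))\ge q^{(1+3\eps)\ell-o(s)}.
\]
By~\eqref{eq:counts}, this rules out $i<r$. So, with $x$ and $y$ as above, we have $c_i(x,y)\le c_i(y)/s^2$. Let $F$ be the power of two with $F\le c_i(x,y)<2F$. Since $v$ is not exceptional,
\begin{equation}\label{eq:streams}
F\ge q^{(1+2\eps)\ell},\qquad\text{and at least $k+1$ vertices $x'$ satisfy }c_i(x',y)\ge F.
\end{equation}

Let $s'$ be the first round from $s$ on in which the route of $v$ is at $y$. Each of $i$, $F$, and $s'$ has $O(s)$ possible values. So they are all constant on an equivariant set $\cA'$ of such sources with
\begin{equation}\label{eq:newdens}
\dens(\cA')\ge s^{-5}q^{-s^{2/3}}.
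\end{equation}
By~\eqref{eq:counts} we have $F\le b_{i-r}K$, so $i\ge2\eps\ell-o(s)$. Hence
\begin{equation}\label{eq:progress}
j:=i-r-a\ge\eps\ell,\qquad s+\eps\ell\le s'\le s+\ell.
\end{equation}

Call an edge $g$ \emph{heavy} if $\Sigma_j\widetilde m(g)\ge F$. Let $v\in\cA'$ and $y=X_{s'}(v)$. Let $x'$ be as in~\eqref{eq:streams}, and let $g$ be the edge from $x'$ toward $y$. In round $s$, the routes counted by $c_i(x',y)$ are in $T_g$, at distance $j+a$ from $x'$. Summing~\eqref{eq:forecast}, for $\cA_1$ and $\widetilde m$, over the edges $j$ steps behind $g$ shows that $g$ is heavy.

\emph{Step 3: proof of (i).}
Keep $v$ and $y$ as above, and let $e$ be any edge with $y\in T_e$ and $\delta(y,e^-)=r$. The vertices $x'$ in~\eqref{eq:streams} are also at distance $r$ from $y$, and at least $k$ of them differ from $e^-$. Their heavy edges $g$ are at most $2r$ steps behind $e$, and the trees $T_g$ are disjoint. So $e$ is a junction in the sense of Lemma~\ref{lem:junction}, applied to $\widetilde m$ with $2r$ in place of $r$.

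In round $s'$, each vertex holds at most $2Fb_r$ routes from $\cA'$, since $c_i(x,y)<2F$ for every pair $(x,y)$ that they use. Therefore~\eqref{eq:forecast} holds in round $s'$ for $\cA'$, with
\[
a':=r,\qquad m'(e):=2Fb_rq^r\,\mathbf 1\{e\text{ is a junction}\}.
\]
We apply Lemma~\ref{lem:junction} with $D=q^{s^{2/3}}$ and with $\ell':=\ell+r+1$ in place of $\ell$. Its hypotheses hold, since $j+2r<\ell'$ and $F\ge q^{(1+2\eps)\ell}\ge Dq^{(1+\eps)\ell'}$. The factor $F$ cancels, and we obtain
\[
\E\,m'(e)\le6q^{4r}(\ell')^{k+2}D=q^{s^{2/3}+O(\sqrt s)}.
\]
By~\eqref{eq:progress}, the difference $(s')^{2/3}-s^{2/3}$ is at least a positive constant times $s^{2/3}$. The last display and~\eqref{eq:newdens} thus give~\eqref{eq:quality} in round $s'$. So $(\cA',a',m')$ is a forecast.

Finally, $m'(e)$ is a function of the values $m(f)$ on edges $f$ that are at least $j\ge1$ steps behind $e$. For such edges, $T_f\cup B_\kappa(f^-)\subseteq T_e\cup B_{\kappa-1}(e^-)$. This proves (i).

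\emph{Step 4: proof of (ii).}
If the reach is $0$, then $\Sigma_j\widetilde m(g)$ is a sum of $q^j$ \emph{independent} variables, because the trees $T_f$ are disjoint. Each variable is at most $q^aK$, and the sum has mean at most $q^{\ell+s^{2/3}}$. Both quantities are at most $M:=q^{(1+\eps)\ell}$. Using $\ee^z\le1+2z$ on $[0,1]$, we get $\E\exp(\Sigma_j\widetilde m(g)/M)\le\ee^2$. Hence
\[
\p(g\text{ is heavy})\le\exp(2-F/M)\le\exp(2-q^{\eps\ell}).
\]
By Step~2, every $v\in\cA'$ is within distance $3s$ of the tail of a heavy edge. So $\dens(\cA')\le d\,b_{3s}\exp(2-q^{\eps\ell})$, which contradicts~\eqref{eq:newdens}. This proves (ii), and with it the proposition.
\end{proof}

\section{Discussion}\label{sec:discussion}

Public identifiers restore polynomial obfuscation against any number of snapshots, at no cost in spreading speed. For guided diffusions they cannot restore perfect obfuscation. The time needed to discover a landmark lowers the exponent from $1$ to $1/2$, and the pauses between periods of merging lower it to $1/3$. The restriction to infinitely many times in Theorem~\ref{thm:main}(b) is necessary, since the doubling rule attains the exponent $1/2$ at the end of every stage.

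Several questions remain. We do not know whether the factor $N_t^{-\eps}$ in Theorem~\ref{thm:main}(b) can be replaced by a power of $t$. We also do not know the optimal tradeoff with local spreading when both guarantees must hold at all times. Corollary~\ref{cor:shape} limits general protocols in terms of the diameter of the infected set. It leaves open what thinner infected sets can achieve in terms of their number of nodes.

Finally, we assumed that identifiers are assigned honestly, and that the adversary has neither spies nor prior suspicions. A spy that could choose a small identifier would attract many virtual sources. It would be interesting to know how much of the guarantee survives such an attack.

\end{document}
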